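# Distributed Inference in Sensor Networks: Analytic Observation Models and Near Sufficiency of Separable Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the information in a sensor network is carried by *separable statistics*, the averages of local functions that consensus + innovations algorithms compute. It treats observation models that are analytic in an $M$-dimensional parameter. The Fisher information may be singular and the parameter unidentifiable. There are two main results. First, $2M+1$ bounded statistics, drawn at random without reference to the model, reproduce the Hellinger distance up to constant factors on compact sets. Separable estimability is therefore equivalent to identifiability from the sensors' laws, and for independent sensors it costs nothing in convergence rate. Second, for independent sensors and every $\varepsilon>0$, a fixed finite set of separable statistics is $\varepsilon$-sufficient in Le Cam's sense at all large sample sizes. If the log-likelihood is analytic, $O(\log^M(1/\varepsilon))$ statistics are enough. Both counts are sharp, and both results fail for $C^\infty$ models. A recursion over randomly failing, quantized links delivers these guarantees at every sensor.

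## I. Introduction

### A. Background and Motivation

Kar, Moura, and Ramanan [1] call an observation model *separably estimable* if there are local functions $g_n$, with values in $\mathbb R^{\overline M}$, for which
$$h(\theta)=\frac1N\sum_{n=1}^N\mathbb E_\theta\,[g_n(\mathbf z_n)]$$
is continuous and injective. Their algorithm $\mathcal{NLU}$ tracks $h(\theta)$ by a linear recursion and then inverts $h$. They propose separable estimability as the nonlinear counterpart of observability, liken $h$ to a sufficient statistic, and note that $\overline M$ governs memory and message length. They verify the condition when the mean observations identify $\theta$, with $\overline M$ equal to the total dimension of the observations.

This leaves three questions:

1. *Existence:* which models are separably estimable, and with what $\overline M$?
2. *Rate:* can separable statistics match the convergence rate of a fusion center?
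3. *Sufficiency:* can they replace the data in every inference task?

The Pitman–Koopman–Darmois theorem suggests a negative answer to the last question. Under regularity conditions, only exponential families have sufficient statistics of fixed dimension. There is also a second difficulty. Nonlinear sensing models are often *singular*: the Fisher information degenerates when two sources merge, a signal vanishes, or a power line reaches its transfer limit. The usual quadratic expansion of the likelihood is then unavailable.

We answer the three questions for analytic models (Definition 2).

**Existence and rate** (Theorem 3, Corollary 12). A random choice with $\overline M=2M+1$ makes $|h(\theta)-h(\theta')|$ comparable to the Hellinger distance, uniformly across the singularities. The count depends neither on the number of sensors nor on the dimension of their observations.

**Sufficiency** (Theorems 6 and 11). For independent sensors, a state of fixed dimension lets every sensor simulate the data of the whole network to within $\varepsilon+o(1)$ in total variation. Each sensor can thus imitate any centralized estimator, test, model selection rule, or Bayes procedure. For analytic models, the Pitman–Koopman–Darmois obstruction disappears as soon as any positive loss is allowed.

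**Relation to earlier work.** Distributed efficiency is proved in [2] for exponential families with ideal links, and [3] treats nonlinear least squares. Both concern regular models.

*Injectivity* with $2M+1$ generic measurements is known in several analytic settings [4], [5], including random moments of statistical models [6], [7]. Our contribution is the linear lower bound, which is what optimal rates require. Belkin and Sinha [8] used the Hilbert basis theorem to identify polynomial families from finitely many moments, with polynomial stability bounds. Analytic ideals are central to Watanabe's study of a fixed true distribution [9]. We borrow that viewpoint and apply it to *pairs* of parameters. Rate-optimal moment methods are known for particular singular families, such as Gaussian location mixtures [10], [11] and weak-signal latent models [12]. The random sketches of mixtures in [13] assume separated components. Projecting away from the closure of the secant directions is a standard device, used for semialgebraic sets in [14].

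For regular models, approximate sufficiency is a classical subject [15], as is resampling the data at a preliminary estimate. Multinomial approximation of product experiments goes back to Müller [16]. Polynomial approximate sufficient statistics for generalized linear models appear in [17]. Theorem 6 covers singular analytic models and gives the sharp dimension, independent of the sample size.

Section II treats separable estimability, and Section III treats sufficiency and sharpness. Section IV gives the distributed algorithm, and Section V concludes. The appendices contain the classical results we use and the longer auxiliary proofs.

### B. Notation

**Observations.** The parameter lies in an open set $\mathcal U\subset\mathbb R^M$, and $K\subset\mathcal U$ is compact. Sensor $n$ observes $\mathbf z_n(i)\in\mathbb R^{M_n}$, with density $p_{n,\theta}>0$ relative to a $\sigma$-finite measure $\mu_n$. The network observation is i.i.d. over time. We write $\mathbf Z^t$ for all observations at times $0\le i<t$.

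Let $\mathcal Z$ be the disjoint union of the $N$ observation spaces, and let $\mu=N^{-1}\sum_n\mu_n$. Let $p_\theta$ equal $p_{n,\theta}$ on the $n$-th space, and put $P_\theta=p_\theta\mu$. A function $g$ on $\mathcal Z$ is then a family $(g_n)$ of local functions, and $h(\theta)=P_\theta g:=\int g\,dP_\theta$. The corresponding *separable statistic* is
$$\widehat P_tg=\frac1{Nt}\sum_{i<t}\sum_{n=1}^N g_n(\mathbf z_n(i)).$$
By Jensen's inequality, under any dependence between sensors,
$$\mathbb E_\theta\big|\widehat P_tg-P_\theta g\big|^2\le P_\theta|g|^2/t.\tag{1}$$

**Distances.** Put $d(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\mu)}$. Its square is the average of the sensors' squared Hellinger distances, and $\|p_\theta-p_{\theta'}\|_1\le2d(\theta,\theta')$. Total variation distance is denoted by $\mathrm{TV}\in[0,1]$. Constants $c,C>0$ may change from line to line. They may depend on the model and on $K$, but never on $t$ or $\theta$.

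**Definition 1 (Deficiency [15]).** For a random vector $Y$ whose law depends on $\theta$, let
$$\mathcal D_t(Y)=\inf_{\mathsf T}\ \sup_{\theta\in K}\ \mathrm{TV}\big(\mathsf T\,\mathrm{Law}_\theta(Y),\ \mathrm{Law}_\theta(\mathbf Z^t)\big),$$
where $\mathsf T$ ranges over Markov kernels that do not depend on $\theta$.

If $\mathcal D_t(Y)<\varepsilon$, every centralized decision rule has a counterpart based on $Y$. For every loss with values in $[0,1]$, their risks differ by at most $\varepsilon$ throughout $K$.

## II. Analytic Observation Models: Separable Estimability

### A. Problem Formulation

**Definition 2 (Analytic model).** The model is *analytic* if, for every $\theta_0\in\mathcal U$ and $s<\infty$, there are $r>0$ and $W\in L^s(P_{\theta_0})$ with the following property. For each $z$, the ratio $\rho_\theta(z)=p_\theta(z)/p_{\theta_0}(z)$ extends holomorphically in $\theta$ to the polydisc of radius $r$ about $\theta_0$, and
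$$|\rho_\theta(z)|\le W(z)\ \text{ on the polydisc},\qquad \rho_\theta(z)\ge1/W(z)\ \text{ at its real points}.$$
The model is *strongly analytic* if, in addition, the extensions can be chosen without zeros.

The definition can be checked one sensor at a time.

- Exponential families are strongly analytic when the natural parameter is an analytic function of $\theta$ with values in the interior of its domain. Take $W=e^{b(1+|T|)}$, where $T$ is the canonical statistic and $b$ is small.
- The model $\mathbf z_n=f_n(\theta)+\zeta_n$ is strongly analytic when $f_n$ is analytic and the noise is Gaussian, logistic, or Student. In the last two cases $W$ is constant.
- Finite mixtures of Gaussians with a fixed common covariance are analytic when the weights and means are analytic. Weights may vanish and means may coincide. Take $W=Ce^{C|z|}$.

We use the following assumptions.

**(A.1) Observation model:** The model is analytic.

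**(A.2) Spatial independence:** Different sensors have independent observations.

**(A.3) Mean connectedness:** The communication graphs are simple, undirected, i.i.d. over time, and independent of the observations. Their Laplacians $L(i)$ have mean $\overline L$, with $\lambda_2(\overline L)>0$.

### B. Separable Estimability with $2M+1$ Statistics

Fix measurable functions $\phi_1,\phi_2,\ldots:\mathcal Z\to[-1,1]$ whose integrals determine finite signed measures. Sines and cosines of rational frequencies on each sensor's space will do. Let
$$g=\sum_{j\ge1}2^{-j}\xi_j\phi_j,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,I_{2M+1}).\tag{2}$$
This function is almost surely bounded, and its construction uses only the dimension $M$ of the model.

**Theorem 3 (Separable estimability).** Assume (A.1). For almost every $g$ in (2), and every compact $K\subset\mathcal U$, there are $c,C>0$ such that
$$c\,d(\theta,\theta')\le|h(\theta)-h(\theta')|\le C\,d(\theta,\theta'),\qquad\theta,\theta'\in K.\tag{3}$$
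In particular, an analytic model is separably estimable if and only if $\theta\mapsto P_\theta$ is injective, and then $\overline M=2M+1$ suffices.

Under (A.2), injectivity of $\theta\mapsto P_\theta$ is exactly centralized identifiability.

Our main tool rearranges a Taylor series so that every term vanishes at least as fast as the sum. It is a Banach-valued form of classical analytic division, and is proved in Appendix B.

**Lemma 4 (Division).** Let $X$ be a real Banach space, and let $\Lambda\subset X^*$ separate its points. Let $F(u)=\sum_\alpha x_\alpha(u-u_0)^\alpha$, where $u\in\mathbb R^m$, $x_\alpha\in X$, and $\sum_\alpha\|x_\alpha\|r^{|\alpha|}<\infty$ for some $r>0$. Then there are $\lambda_1,\dots,\lambda_J\in\Lambda$ and a closed cube $V$ centered at $u_0$ such that
$$F(u)=\sum_\alpha x_\alpha\sum_{j=1}^Jb_{\alpha,j}(u)\,c_j(u),\qquad c_j=\lambda_j\circ F,\quad u\in V.\tag{4}$$
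The real functions $b_{\alpha,j}$ have supremum norm and Lipschitz constant at most $Cr^{|\alpha|}$ on $V$. In particular, $F=\sum_jc_jB_j$ with Lipschitz maps $B_j:V\to X$.

We apply the lemma to pairs $u=(\theta,\theta')$ near $u_0=(\theta_0,\theta_0')$, using the smaller of the two radii and the larger of the two envelopes in Definition 2. By Cauchy's estimates, the Taylor coefficients of $\rho_\theta$ are bounded by $Wr^{-|\alpha|}$. Hence the lemma applies, with radius $r/2$, to $p_\theta-p_{\theta'}$ in $L^1(\mu)$. In particular, $d$ is continuous. If $P_{\theta_0}=P_{\theta_0'}=Q$, the lemma also applies to $\rho_\theta-\rho_{\theta'}$ in $L^s(Q)$, where $\rho_\theta=dP_\theta/dQ$. In each case, $\Lambda$ consists of the integrals against the $\phi_j$.

**Lemma 5 (Comparison of distances).** Assume (A.1).

(a) If $P_{\theta_0}=P_{\theta_0'}=Q$ and $1\le s<\infty$, then $\|\rho_\theta-\rho_{\theta'}\|_{L^s(Q)}\le C\|p_\theta-p_{\theta'}\|_1$ near $(\theta_0,\theta_0')$.

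(b) On $K\times K$, we have $d(\theta,\theta')\le C\|p_\theta-p_{\theta'}\|_1$.

*Proof.* Apply Lemma 4 to $F=\rho_\theta-\rho_{\theta'}$ in $L^s(Q)$. Each $c_j$ is the integral of a function bounded by one against $P_\theta-P_{\theta'}$. This gives (a).

Near a pair with equal laws, (b) follows from (a) and
$$d^2\le\int\frac{(\rho_\theta-\rho_{\theta'})^2}{\rho_\theta}\,dQ\le\|W\|_{L^2(Q)}\,\|\rho_\theta-\rho_{\theta'}\|_{L^4(Q)}^2.$$
Near any other pair, the $L^1$ distance is bounded below. Compactness completes the proof. ∎

*Proof of Theorem 3.* The upper bound holds because $g$ is bounded. For the lower bound, apply Lemma 4 to $F(u)=p_\theta-p_{\theta'}$ in $L^1(\mu)$, at any $u_0\in\mathcal U^2$. Write $\mathbf c=(c_1,\dots,c_J)$, so that $\|F\|_1\le C|\mathbf c|$ on $V$. We may assume $\mathbf c\not\equiv0$. Define
$$\Gamma=\overline{\big\{(u,\mathbf c(u)/|\mathbf c(u)|):u\in V,\ \mathbf c(u)\ne0\big\}},\qquad\Psi(u,v)=\sum_jv_jB_j(u).$$

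By (F.3) in Appendix A, the compact set $\Gamma$ has zero $(2M+1)$-dimensional Hausdorff measure. Since $\Psi$ is Lipschitz, the same holds for the compact set $\mathcal S=\Psi(\Gamma)\subset L^1(\mu)$. The identities $\lambda_j(\Psi(u,v))=v_j$ and $|v|=1$ hold on the graph, and hence on its closure $\Gamma$. Thus $0\notin\mathcal S$.

Let $Gf=\int gf\,d\mu$. For fixed $f$, the $2M+1$ coordinates of $Gf$ are i.i.d. centered Gaussians, with variance $\sum_j4^{-j}(\int\phi_jf\,d\mu)^2$. This variance is continuous and positive on $\mathcal S$, so it is bounded below there.

Given $\eta>0$, cover $\mathcal S$ by balls with centers $f_k\in\mathcal S$ and radii $r_k$, where $\sum_kr_k^{2M+1}\le\eta$. If $\|G\|\le R$ and $G$ vanishes somewhere on $\mathcal S$, then $|Gf_k|\le Rr_k$ for some $k$. This event has probability at most $CR^{2M+1}\eta$. Letting $\eta\to0$ and then $R\to\infty$ shows that $\min_{f\in\mathcal S}|Gf|>0$ almost surely. Consequently, on $V$,
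$$|h(\theta)-h(\theta')|=|GF(u)|\ge c|\mathbf c(u)|\ge c\|p_\theta-p_{\theta'}\|_1.$$

The cubes $V$ do not depend on $g$. The interiors of countably many of them cover $\mathcal U^2$, and finitely many of these cover $K^2$. Lemma 5(b) now gives (3). ∎

## III. Near Sufficiency of Separable Statistics

### A. Discussion and Main Result

A single real sum, known exactly, can encode a whole histogram in its digits. A network with imperfect links cannot rely on such an encoding. We therefore require sufficiency of the perturbed statistic
$$Y_t(g)=\widehat P_tg+\xi/\sqrt t,\qquad\xi\sim\mathcal N(0,I_{\overline M})\ \text{independent of the data}.$$

**Theorem 6 (Near sufficiency).** Assume (A.1)–(A.2), and fix a compact $K$ and a number $\gamma>0$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,1/2)$, there is a bounded $g:\mathcal Z\to\mathbb R^{\overline M}$ such that
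$$\mathcal D_t(Y_t(g))\le\varepsilon+C/t\qquad\text{for all }t\ge1,\tag{5}$$
and $\overline M\le C\varepsilon^{-\gamma}$. If the model is strongly analytic, one can take
$$\overline M\le C\log^M(1/\varepsilon).$$

A uniform approximation of the log-likelihood would not give (5), because its error accumulates with $t$. We need an error that is small *relative to* $d(\theta,\theta')$, even when distant parameters have almost the same law. The next lemma provides this, and is proved in Appendix C.

**Lemma 7 (Relative expansion).** Assume (A.1). Fix $\theta_*\in K$ and $\nu>0$, and put $Q=P_{\theta_*}$. There are $\delta>0$ and $w_1,w_2,\ldots\in L^4(Q)$ such that the following hold for all $\theta,\theta'\in K$ within $d$-distance $2\delta$ of $\theta_*$.

(i) $\log(p_\theta/p_{\theta'})=\sum_me_m(\theta,\theta')\,w_m$ almost everywhere, with $|e_m(\theta,\theta')|\le d(\theta,\theta')$.

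(ii) For every $w\in L^4(Q)$,
$$\|w\|_{L^2(P_\theta)}\le C\|w\|_{L^4(Q)},\qquad|P_\theta w-P_{\theta'}w|\le C\,d(\theta,\theta')\,\|w\|_{L^4(Q)}.$$

(iii) $\sum_{m>D}\|w_m\|_{L^4(Q)}\le CD^{-\nu}$ for all $D\ge1$. For a strongly analytic model, the bound improves to $C\exp(-cD^{1/M})$.

### B. Proof of Theorem 6

The constants in this proof do not depend on the small number $\eta$, which is chosen at the end.

**(I) Choice of the statistics.** Cover $K$ by finitely many balls $\{d(\cdot,\theta_a)<\delta_a\}$, $1\le a\le A$, where $\delta_a$, $Q_a$, and $w_{a,m}$ come from Lemma 7. Put
$$K_a=\{\theta\in K:d(\theta,\theta_a)\le2\delta_a\},\qquad\delta=\min_a\delta_a.$$
Let $a(\theta')$ be the index of the first ball containing $\theta'$. If $d(\theta,\theta')\le\delta$, then both points lie in $K_{a(\theta')}$.

Choose $D$ so that each tail in Lemma 7(iii) is at most $\eta/2$. For $m\le D$, choose bounded approximations $\bar w_{a,m}$ of $w_{a,m}$, and put $\bar w_{a,m}=0$ for $m>D$. The approximations can be chosen so that the residuals $v_{a,m}=w_{a,m}-\bar w_{a,m}$ satisfy
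$$\sum_m\|v_{a,m}\|_{L^4(Q_a)}\le\eta\qquad\text{for every }a.\tag{6}$$

Fix $g^0$ satisfying Theorem 3. Let
$$g^1=(\bar w_{a,m})_{a\le A,\,m\le D},\qquad\sigma=\frac{\eta}{AD},\qquad g=(g^0,g^1/\sigma).$$
Observing $Y_t(g)$ amounts to observing $Y=(Y^0,Y^1)$, where
$$Y^0=\widehat P_tg^0+\xi^0/\sqrt t,\qquad Y^1=\widehat P_tg^1+\sigma\xi^1/\sqrt t.$$

**(II) A preliminary estimate and a good event.** Let $\hat\theta=\hat\theta(Y)$ be a measurable minimizer of $|P_{\theta'}g^0-Y^0|$ over $\theta'\in K$. Let $\theta\in K$ be the true parameter, and write $\hat d=d(\theta,\hat\theta)$ and $\hat a=a(\hat\theta)$. By (3), $c\hat d\le2|Y^0-P_\theta g^0|$. Hence (1) gives
$$\mathbb E_\theta\,\hat d^{\,2}\le C/t.\tag{7}$$

For $\theta'\in K_a$, define
$$R_a(\theta')=\sqrt t\sum_m\big|\widehat P_tv_{a,m}-P_{\theta'}v_{a,m}\big|.$$
Let $\mathcal G$ be the set of pairs $(\mathbf Z^t,Y)$ for which
$$R_{\hat a}(\hat\theta)+\sqrt t\,\|\widehat P_tg^1-Y^1\|_{\ell^1}\le\sqrt\eta.\tag{8}$$
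The set $\mathcal G$ does not depend on $\theta$.

On the event $\{\hat d\le\delta\}$, Lemma 7(ii) and (6) give
$$R_{\hat a}(\hat\theta)\le\sum_{a:\,\theta\in K_a}R_a(\theta)+C\eta\sqrt t\,\hat d.$$
By (1), Lemma 7(ii), (6), and (7), the right side has expectation at most $C\eta$. The second term in (8) has expectation at most $\sigma AD=\eta$. Markov's inequality yields
$$\mathbb P_\theta[\mathcal G^c,\ \hat d\le\delta]\le C\sqrt\eta.\tag{9}$$

**(III) Resampling the data.** Let $\pi_{\theta'}(\cdot\mid y)$ be the conditional law of $\mathbf Z^t$ given $Y=y$, under $\theta'$. Its density is proportional to the likelihood times a positive Gaussian factor that does not involve $\theta'$. In particular, these laws have the same null sets.

Let $\mathcal G_y$ be the section of $\mathcal G$ at $y$. Define $\mathsf T(\cdot\mid y)$ to be $\pi_{\hat\theta(y)}(\cdot\mid y)$ conditioned on $\mathcal G_y$. If $\mathcal G_y$ is null, use any fixed law. This kernel does not depend on $\theta$.

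Fix $y$ with $\hat d\le\delta$. By (A.2) and Lemma 7(i), the log-likelihood ratio of the data between $\theta$ and $\hat\theta$ is, almost everywhere,
$$Nt\sum_me_m(\theta,\hat\theta)\big(\widehat P_t\bar w_{\hat a,m}+\widehat P_tv_{\hat a,m}\big).$$
Set $y^1_{a,m}=0$ for $m>D$. By (8), on $\mathcal G_y$ this ratio differs by at most $b=N\sqrt{\eta t}\,\hat d$ from
$$Nt\sum_me_m(\theta,\hat\theta)\big(y^1_{\hat a,m}+P_{\hat\theta}v_{\hat a,m}\big),$$
which is constant once $y$ and $\theta$ are fixed.

After conditioning on $\mathcal G_y$, the laws $\pi_\theta(\cdot\mid y)$ and $\pi_{\hat\theta}(\cdot\mid y)$ therefore have density ratio at least $e^{-2b}$. Their total variation distance is at most $2b$, and so
$$\mathrm{TV}\big(\pi_\theta(\cdot\mid y),\mathsf T(\cdot\mid y)\big)\le\pi_\theta(\mathcal G_y^c\mid y)+2N\sqrt{\eta t}\,\hat d.$$
This bound is trivial if $\mathcal G_y$ is null. Averaging over $Y$ and using (7) and (9),
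$$\mathcal D_t(Y)\le\sup_{\theta\in K}\mathbb P_\theta[\hat d>\delta]+C\sqrt\eta\le C/t+C\sqrt\eta.$$

Take $\eta=c\varepsilon^2$. The dimension is $2M+1+AD$. Lemma 7(iii), with $\nu=2/\gamma$, gives both bounds on $\overline M$. ∎

### C. A Generalization, and Sharpness

**Remark 8 (Dependent sensors).** Drop (A.2), and suppose that the joint observation, viewed as a single sensor, is analytic. Take the $\phi_j$ to be indicators of rational boxes. By Lemmas 4 and 5(b) and compactness, finitely many of them can serve as $g^0$. The $\bar w_{a,m}$ can be step functions on boxes. The proof then produces a fixed finite quantizer at each sensor, such that the joint quantized record has deficiency at most $\varepsilon+C/t$ for all $t$. The statistic $g$ now couples the sensors and need not be separable.

The next result is proved in Appendix D. In each part $N=1$, and $g$ ranges over all square-integrable functions with finitely many coordinates.

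**Proposition 9 (Sharpness).**

(a) For every $M$, there is an identifiable, strongly analytic model with nonsingular Fisher information for which $h$ is never injective when $\overline M\le2M$.

(b) For every $M$, there are a strongly analytic model and a compact $K$ for which $\liminf_t\mathcal D_t(Y_t(g))\le\varepsilon$ forces $\overline M\ge c\log^M(1/\varepsilon)$, for all small $\varepsilon$.

(c) There is an identifiable $C^\infty$ model on $K=[0,1]$, with densities between $1/2$ and $3/2$, for which every $g$ violates the lower bound in (3) and satisfies $\limsup_t\mathcal D_t(Y_t(g))\ge1/2$.

## IV. Distributed Inference with Imperfect Communication

### A. The Algorithm

It remains to deliver $\widehat P_tg$ to each sensor with error $o(t^{-1/2})$. We combine running consensus [18] with average-preserving quantized exchange [19]. Let $\mathbf q$ round each coordinate to the nearest multiple of a fixed step $\Delta$. Starting from $\mathbf s_n(0)=0$, sensor $n$ computes
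$$\mathbf s_n(i+1)=\mathbf s_n(i)-\frac1N\sum_{l\in\Omega_n(i)}\big[\mathbf q(\mathbf s_n(i))-\mathbf q(\mathbf s_l(i))\big]+g_n(\mathbf z_n(i)),\qquad\mathbf x_n(t)=\frac{\mathbf s_n(t)}t,\tag{10}$$
where $\Omega_n(i)$ is its current neighborhood.

On an active link, sensor $n$ sends the integer vector $[\mathbf q(\mathbf s_n(i))-\mathbf q(\mathbf s_n(\tau))]/\Delta$. Here $\tau$ is the previous activation time of that link, or $0$ if there was none. Both ends store the running total of these messages.

**Lemma 10.** Assume (A.3), and let $g$ be bounded. Then $\mathbb E_\theta|\mathbf x_n(t)-\widehat P_tg|^4\le C_g/t^4$. The messages have uniformly bounded second moments, so a fixed prefix code gives them bounded expected length.

*Proof.* The consensus terms sum to zero, so the network average of $\mathbf s_n(t)$ is $t\widehat P_tg$. The stacked deviation $\mathbf e(i)$ from this average satisfies
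$$\mathbf e(i+1)=H(i)\mathbf e(i)+\mathbf r(i),\qquad H(i)=(I_N-L(i)/N)\otimes I_{\overline M},\qquad|\mathbf r(i)|\le C_g.$$
We have $0\preceq H(i)\preceq I$, and $H(i)$ is independent of $\mathbf e(i)$. For fixed $\mathbf e$ with zero network average,
$$\mathbb E|H(i)\mathbf e|^4\le|\mathbf e|^2\,\mathbb E[\mathbf e^TH(i)\mathbf e]\le\big(1-\lambda_2(\overline L)/N\big)|\mathbf e|^4.$$
By Minkowski's inequality, $\mathbf e(i)$ is bounded in $L^4$. This proves the first claim.

The increments $\mathbf s_n(j+1)-\mathbf s_n(j)$ are then bounded in $L^4$ as well. For a link with activation probability $p>0$, we have $\mathbb P[\tau\le j]\le(1-p)^{i-1-j}$. By Hölder's inequality, the $L^2$ norm of $\mathbf s_n(i)-\mathbf s_n(\tau)$ is at most $C_g\sum_{k\ge0}(1-p)^{k/4}$. Rounding adds a bounded amount. ∎

### B. Main Results

**Theorem 11 (Distributed versus centralized inference).** Assume (A.1) and (A.3). The following hold at every sensor $n$.

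(a) Run (10) with the $2M+1$ statistics of Theorem 3. Let $\hat\theta_n(t)$ be a measurable minimizer of $|h(\cdot)-\mathbf x_n(t)|$ over $K$. Then, for all $\theta\in K$,
$$\mathbb E_\theta\,d(\hat\theta_n(t),\theta)^2\le C/t,\qquad d(\hat\theta_n(t),\theta)\to0\ \text{ a.s.}$$

(b) Assume also (A.2), and run (10) with the statistics of Theorem 6. Then
$$\mathcal D_t(\mathbf x_n(t))\le\varepsilon+C_\varepsilon/\sqrt t\qquad\text{for all }t\ge1.$$

*Proof.* By (3), $c\,d(\hat\theta_n(t),\theta)\le2|\mathbf x_n(t)-h(\theta)|$. The moment bound in (a) follows from (1) and Lemma 10. Almost sure convergence follows from the strong law, Lemma 10, and the Borel–Cantelli lemma.

For (b), the sensor adds $\xi/\sqrt t$ to its state. The law of the result is within $\sqrt t\,\mathbb E_\theta|\mathbf x_n(t)-\widehat P_tg|\le C_\varepsilon/\sqrt t$ of the law of $Y_t(g)$ in total variation. The sensor then applies the kernel of Theorem 6. ∎

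Part (a) gives optimal rates for arbitrary measures of error. For a bounded measurable pseudometric $\varrho$ on $K$, put
$$\omega_\theta(r)=\sup\{\varrho(\theta,\theta'):\theta'\in K,\ d(\theta,\theta')\le r\}.$$

**Corollary 12 (Local minimax rates).** Assume (A.1)–(A.3). For all $\theta\in K$, $t\ge1$, and $B>0$,
$$\mathbb P_\theta\big[\varrho(\hat\theta_n(t),\theta)>\omega_\theta(B/\sqrt t)\big]\le C/B^2.$$
Conversely, let $r_t=1/(2\sqrt{Nt})$. Every centralized estimator has $\varrho$-error at least $\omega_\theta(r_t)/3$, with probability at least $1/4$, under some parameter within $d$-distance $r_t$ of $\theta$.

*Proof.* The first claim is Markov's inequality. For the second, assume $\omega_\theta(r_t)>0$, and choose $\theta'$ with $d(\theta,\theta')\le r_t$ and $\varrho(\theta,\theta')>2\omega_\theta(r_t)/3$. The two laws of $\mathbf Z^t$ are within $\sqrt{Nt}\,r_t=1/2$ in total variation. No estimate is within $\omega_\theta(r_t)/3$ of both points, so the two error probabilities sum to at least $1/2$. ∎

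### C. Applications

**Phase estimation.** In the power grid model of [1], each measurement is a known multiple of $\sin(\theta_n-\theta_l)$ plus noise. With independent Gaussian, logistic, or Student noise, the model is strongly analytic over the whole range of phases. For a single line at phase difference $\pi/2$, the Fisher information vanishes and $\omega_\theta(r)\asymp\sqrt r$. Corollary 12 gives the optimal local rate $t^{-1/4}$, with no tuning to the operating point.

**Unresolved sources.** A mixture of at most $k$ Gaussians in $\mathbb R^p$, with bounded means and known common covariance, has an analytic parametrization with $M=k(p+1)-1$. To obtain it, write the weights as squared spherical coordinates. Thus $2k(p+1)-1$ bounded random moments attain the optimal local rates in every Wasserstein distance between mixing measures. No separation of the sources and no lower bound on their weights is needed. By Theorem 11(b), a larger but fixed state also reproduces every centralized test for the number of sources, up to $\varepsilon+o(1)$.

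## V. Conclusion

For independent analytic sensors, separable estimability is the same as centralized identifiability. Optimal rates require only $2M+1$ statistics. In strongly analytic models, order $\log^M(1/\varepsilon)$ statistics preserve every decision problem up to $\varepsilon+o(1)$. Neither count can be improved in general.

The constants come from compactness and Noetherianity. They are not explicit, and they depend on the model, including $N$. As with the inversion step of $\mathcal{NLU}$, the final local computation uses the global model, and we make no claim about its cost. Effective constants for specific families remain to be found.

## Appendix A. Some Results on Analytic Functions and Embeddings

**(F.1)** The ring of convergent complex power series in $m$ variables is Noetherian [20, §6.3].

**(F.2)** (Cartan.) Suppose holomorphic functions converge locally uniformly on a neighborhood of the origin, and their germs lie in a given ideal of that ring. Then the germ of the limit lies in the ideal [20, §6.3].

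**(F.3)** Let $\mathbf c$ be a real analytic map on a neighborhood of a closed cube $V\subset\mathbb R^m$. The closure of the graph of $\mathbf c/|\mathbf c|$ over $\{u\in V:\mathbf c(u)\ne0\}$ is a finite union of $C^1$ manifolds of dimension at most $m$. Indeed, the graph is definable in the o-minimal structure $\mathbb R_{\rm an}$. In that structure, taking closures preserves dimension, and definable sets have finite $C^1$ cell decompositions [21].

**(F.4)** (Whitney.) A continuous map from a closed $M$-dimensional ball to $\mathbb R^{2M+1}$ is a uniform limit of smooth embeddings, and these embeddings form a $C^1$-open set [22, Ch. 2].

## Appendix B. Proof of Lemma 4

Take $u_0=0$. Let $\mathcal H_r$ be the Hilbert space of complex power series $f=\sum f_\alpha u^\alpha$ with
$$\|f\|^2=\sum_\alpha|f_\alpha|^2r^{2|\alpha|}<\infty.$$
By the Cauchy–Schwarz inequality, this norm controls $f$ and its gradient on each smaller polydisc. Every $\lambda\circ F$ belongs to $\mathcal H_r$.

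Let $\mathcal I$ be the ideal of germs generated by $\{\lambda\circ F:\lambda\in\Lambda\}$. By (F.1), finitely many of these functions, $c_1,\dots,c_J$, generate it. By (F.2), $E=\mathcal I\cap\mathcal H_r$ is closed in $\mathcal H_r$. For $k\ge1$, the space
$$E_k=\Big\{(f,b_1,\dots,b_J)\in E\times\mathcal H_{r/k}^J:\ f=\sum_jb_jc_j\ \text{on the polydisc of radius }r/k\Big\}$$
is a Hilbert space, because point evaluations are continuous.

The images of the projections $E_k\to E$ cover $E$. By Baire's theorem one of these images is nonmeager, and by the open mapping theorem that projection is onto. A surjection of Hilbert spaces has a bounded linear right inverse. Hence there are bounded linear maps $S_j:E\to\mathcal H_{r/k}$ with $f=\sum_j(S_jf)c_j$ for all $f\in E$.

Let $\Pi$ be the orthogonal projection of $\mathcal H_r$ onto $E$. On $V=[-r/(2k),r/(2k)]^m$, put
$$b_{\alpha,j}=\operatorname{Re}S_j\Pi(u^\alpha).$$
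The stated bounds follow from $\|u^\alpha\|=r^{|\alpha|}$. They also make the series in (4) absolutely convergent in $X$.

For $\lambda\in\Lambda$, we have $\lambda\circ F=\Pi(\lambda\circ F)=\sum_\alpha\lambda(x_\alpha)\Pi(u^\alpha)$. Evaluate this at a point of $V$ and take real parts. It follows that $\lambda$ takes the same value on both sides of (4). Since $\Lambda$ separates points, (4) holds. Finally, put $B_j=\sum_\alpha x_\alpha b_{\alpha,j}$. ∎

## Appendix C. Proof of Lemma 7

**Localization.** The set $K_0=\{\theta\in K:P_\theta=Q\}$ is compact. It suffices to prove the assertions near each $u_0\in K_0^2$. Indeed, finitely many such neighborhoods cover $K_0^2$. By compactness and continuity of $d$, they cover all pairs in the statement once $\delta$ is small. We then interleave their sequences $(w_m)$. For a given pair, we use the expansion from one neighborhood containing it and set all other coefficients to zero. This changes only the constants in (iii).

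Near $u_0$, assertion (ii) follows from Lemma 5(a) and the bound $P_\theta w^2\le\|W\|_{L^2(Q)}\|w\|_{L^4(Q)}^2$.

We also use a counting observation. The difference of a function of $\theta$ and a function of $\theta'$ has no mixed Taylor coefficients. It therefore has only $O(k^M)$ nonzero coefficients of degree at most $k$.

**Strongly analytic case.** The branch of $\log\rho_\theta$ that vanishes at the center is holomorphic, with real part at most $\log W$. Apply the Borel–Carathéodory inequality on complex lines through the center. It gives $|\log\rho_\theta|\le2\log W$ on the polydisc of radius $r/2$. Hence $F=\log\rho_\theta-\log\rho_{\theta'}$ has Taylor coefficients with $\|x_\alpha\|_{L^4(Q)}\le C(r/2)^{-|\alpha|}$.

Apply Lemma 4 in $L^4(Q)$, with radius $r/4$. At real points $|F|\le W|\rho_\theta-\rho_{\theta'}|$, so Lemma 5(a) gives
$$|c_j(u)|\le\|F(u)\|_{L^1(Q)}\le C\,d(\theta,\theta')$$
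near $u_0$. Put $w_\alpha=C'(r/4)^{|\alpha|}x_\alpha$, with $C'$ large. Then (4) becomes
$$F=\sum_\alpha e_\alpha w_\alpha,\qquad|e_\alpha|\le d,\qquad\|w_\alpha\|_{L^4(Q)}\le C2^{-|\alpha|}.$$
The series converges absolutely in $L^4(Q)$, and hence almost everywhere. Ordering its nonzero terms by degree gives (i) and the exponential bound in (iii).

**General case.** Fix an integer $k\ge2M+3M\nu$, and use Definition 2 with $s=8(2k+1)$. In the same way, Lemma 4 in $L^8(Q)$ gives
$$\rho_\theta-\rho_{\theta'}=\sum_\alpha e_\alpha\tilde w_\alpha,\qquad|e_\alpha|\le d,\qquad\|\tilde w_\alpha\|_{L^8(Q)}\le C2^{-|\alpha|}.$$
Write $\log\rho_\theta-\log\rho_{\theta'}=(\rho_\theta-\rho_{\theta'})\psi$, where
$$\psi(u,z)=\int_0^1\frac{dv}{v\rho_\theta(z)+(1-v)\rho_{\theta'}(z)}.$$
The denominator is at least $1/W$. On the real cube of radius $r/2$, its $u$-derivatives of order at most $k$ are bounded by $CW$. The corresponding derivatives of $\psi$ are therefore bounded by $CW^{2k+1}$.

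Multiply $\psi$ by a smooth cutoff in $u$ that is supported inside this cube and equals one near $u_0$. Expand the product in a real Fourier series in $u$. Integration by parts shows that the sine and cosine coefficients $y_\kappa(z)$, $\kappa\in\mathbb Z^{2M}$, satisfy $\|y_\kappa\|_{L^8(Q)}\le C(1+|\kappa|)^{-k}$.

Multiplying the two absolutely convergent series gives (i), with the functions $\tilde w_\alpha y_\kappa$. Their $L^4(Q)$ norms are at most $C2^{-|\alpha|}(1+|\kappa|)^{-k}$. There are $O(R^{3M})$ nonzero terms with $\max(|\alpha|,|\kappa|)\le R$, and the norms of the remaining terms sum to $O(R^{2M-k})$. This proves (iii). ∎

## Appendix D. Proof of Proposition 9

**Part (a).** Take a finite $1/4$-net of the unit sphere in $\mathbb R^{2M+1}$. For each net point $v$, choose matrices $A_v,B_v$, each with $M$ columns, whose columns together form an orthonormal basis of $v^\perp$. Consider the maps $x\mapsto v+A_vx$ and $x'\mapsto-B_vx'$ on closed unit balls of $\mathbb R^M$.

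Place all these balls disjointly inside a large open ball $\mathcal U$, and extend the maps to one continuous map on $\overline{\mathcal U}$. By (F.4) and $C^1$ polynomial approximation, there is a polynomial embedding $F$ within $1/4$ of this map.

We claim that every unit vector $v'$ is parallel to a secant of $F$. Choose a net point $v$ with $|v-v'|\le1/4$. The difference of the values of $F$ on the two corresponding balls is $v+A_vx+B_vx'+e(x,x')$, with $|e|\le1/2$. This difference equals $(1+\tau)v'$ exactly when
$$A_vx+B_vx'-\tau v=(1+\tau)(v'-v)-e(x,x').$$
The left side is a linear isometry of $(x,x',\tau)$. On the unit ball, the right side is continuous and has norm at most one. Brouwer's theorem gives a solution, which proves the claim.

Map $F(\overline{\mathcal U})$ into the interior of the probability simplex on $2M+2$ letters by an injective affine map. The resulting model is strongly analytic and identifiable, and its Fisher information is nonsingular. Every $h$ is an affine function of $F$. If $\overline M\le2M$, its linear part annihilates some $v'$, so $h$ is not injective.

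**A two-point bound.** Fix $\theta\in K$, a square-integrable $g$, and parameters $\theta_t\in K$. Suppose that, along a sequence of times, the functions $\ell_t=\sqrt t\,(p_{\theta_t}/p_\theta-1)$ are uniformly bounded and
$$P_\theta\ell_t^2\to\mathcal J,\qquad P_\theta(g\ell_t)\to\mathbf b.$$
Let $\Sigma=\mathrm{Cov}_\theta(g)$ and $\mathcal J'=\mathbf b^T(\Sigma+I)^{-1}\mathbf b$, and let $\Phi$ be the standard normal distribution function.

Under $\theta$, the log-likelihood ratio of the data converges in law to $\mathcal N(-\mathcal J/2,\mathcal J)$. The total variation distance between the two laws of the data therefore tends to $2\Phi(\sqrt{\mathcal J}/2)-1$.

By the Lindeberg central limit theorem, $\sqrt t\,(Y_t(g)-P_\theta g)$ converges to $\mathcal N(0,\Sigma+I)$ under $\theta$, and to $\mathcal N(\mathbf b,\Sigma+I)$ under $\theta_t$. The added Gaussian noise makes the densities converge pointwise, so the convergence holds in total variation. Markov kernels contract total variation, and the triangle inequality gives, along the sequence,
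$$\liminf\mathcal D_t(Y_t(g))\ge\Phi(\sqrt{\mathcal J}/2)-\Phi(\sqrt{\mathcal J'}/2).\tag{11}$$

**Part (b).** On the torus $[0,2\pi)^M$, let $p_\theta(z)=p(z-\theta)$, where
$$\log p(z)=\text{const}+\sum_{\kappa\in\mathbb Z^M}2^{-|\kappa|_1}\chi_\kappa(z),\qquad\chi_\kappa(z)=e^{\mathrm i\kappa\cdot z}.$$
This model is strongly analytic. Take $K=[0,3\pi]^M$.

Let $\ell_\theta$ be the score for the first coordinate of $\theta$. Its variance $\mathcal J$ does not depend on $\theta$, and its Fourier coefficients have modulus $|\kappa_1|2^{-|\kappa|_1}$. In $L^2$ of the uniform law, let $\Pi$ project onto the span of $1$ and the coordinates of $g$. Put $k=\lceil(\overline M+2)^{1/M}\rceil$. Since $\sum_\kappa\|\Pi\chi_\kappa\|^2\le\overline M+1$, averaging over the torus and keeping only $\kappa\in\{1,\dots,k\}^M$ gives
$$\operatorname{avg}_\theta\|(I-\Pi)\ell_\theta\|^2=\sum_\kappa\kappa_1^2\,4^{-|\kappa|_1}\big(1-\|\Pi\chi_\kappa\|^2\big)\ge4^{-Mk}.$$

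The density $p$ is bounded below. Hence, for some $\theta\in[0,2\pi)^M$, the squared $L^2(P_\theta)$ distance from $\ell_\theta$ to that span is at least $c4^{-Mk}$. Apply (11) with $\theta_t=\theta+(t^{-1/2},0,\dots,0)$. The number $\mathcal J'$ is at most the squared norm of the $L^2(P_\theta)$ projection of $\ell_\theta$ onto the span, so $\mathcal J'\le\mathcal J-c4^{-Mk}$. Thus $\varepsilon\ge c4^{-Mk}$, which proves (b).

**Part (c).** On $[0,2\pi)$ with the uniform law, put $p_0=1$ and $p_{1/k}=1+2^{-k}\cos kz$ for $k\ge1$. On $[1/(k+1),1/k]$, move along the segment joining the two endpoint densities. Use for this a rescaled copy of one smooth, strictly increasing function whose derivatives all vanish at both ends. The $j$-th derivative in $\theta$ is $O(k^{2j}2^{-k})$, so the family is $C^\infty$. It is injective because the cosines are linearly independent.

We have $d(1/k,0)\asymp2^{-k}$. By the Riemann–Lebesgue lemma, $|h(1/k)-h(0)|=o(2^{-k})$. Thus (3) fails.

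Finally, apply (11) with $\theta=0$, $\theta_t=1/k$, and $t=B4^k$, for a fixed positive integer $B$. Then $\mathcal J=B/2$ and $\mathbf b=0$. Letting $B\to\infty$ gives $\limsup_t\mathcal D_t(Y_t(g))\ge1/2$. ∎
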